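# Limits of uniform consistency of nearest neighbor density estimators in case of censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the Kaplan-Meier estimator over the $k$ nearest uncensored neighbors gives a density estimator with a censoring-free asymptotic variance. We determine how small the probability $\gamma_n$ of escaping censoring may become before uniform consistency is lost. The density is assumed continuous and positive on a compact interval which the lifetime exceeds with positive probability. We prove that (i) for regular $k(n)$, consistency on the corresponding expanding intervals holds for every continuous censoring distribution if and only if $\gamma_nk(n)\ge c>0$, and strong consistency if and only if $\gamma_nk(m)\ge c\log\log(16m/n)$ for all $m\ge n$; (ii) on Hölder classes, some number of neighbors common to all points, possibly data-dependent, gives consistency uniformly in the censoring distribution if and only if $n^{1/2}\gamma_n\to\infty$. For uniformly bounded censoring densities the last condition becomes $n^{2/3}\gamma_n\to\infty$, whereas a fixed bandwidth needs only $n\gamma_n\to\infty$. The exact rates are also found.

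*AMS subject classifications.* Primary 62G07; secondary 62N01, 60F15.
*Key words and phrases.* Censored data, Kaplan-Meier estimator, nearest neighbor estimator, uniform consistency, lower bound.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be i.i.d. lifetimes with distribution function $F$ and density $f$. Let $Y_1,Y_2,\dots$ be i.i.d. positive censoring times, independent of the lifetimes, with a continuous distribution function $G$. One observes
$$Z_i=\min(X_i,Y_i),\qquad \delta_i=[X_i\le Y_i]\qquad(i=1,\dots,n),$$
where $[\,\cdot\,]$ is an indicator. Write $\bar F=1-F$, $\bar G=1-G$ and $\bar H=\bar F\bar G$. Let $\bar H_n$ be the empirical survival function of the $Z_i$, and $\hat F_n$ the Kaplan-Meier (K-M) estimator.

Throughout, $K$ is a probability density of bounded variation which vanishes outside $[-1,1]$. Mielniczuk (1985) introduced the estimator
$$f_n(x)=\frac1{R}\int K\Big(\frac{x-y}{R}\Big)\,d\hat F_n(y),\tag{1.1}$$
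where $R=R(x)$ is the distance from $x$ to the $k(n)$th nearest uncensored observation. We call $[x-R,x+R]$ the *window* at $x$, and put $f_n=0$ if there are too few uncensored observations. His second estimator $f_n^*$ uses $k(n_1)$ neighbors, where $n_1=\sum\delta_i$. Replacing $R$ by a number $h$ gives the estimator $\hat f_n$ of Földes, Rejtő and Winter (1981). It will not matter whether $\hat F_n$ puts its remaining mass on the largest observation.

Mielniczuk showed that $f_n(x)$ has asymptotic variance $2f^2(x)\int K^2/k(n)$, which does not involve $G$. Under regularity conditions he also proved strong uniform consistency when $k(n)/\log n\to\infty$, the condition used for complete data by Devroye and Wagner (1977). This result concerns a fixed interval $[0,T]$ with $\bar F(T)>0$ and $\bar G(T)>0$; see also Schäfer (1985) for data-adaptive bandwidths. For $\hat f_n$, Diehl and Stute (1988) found exact rates on fixed intervals, and Giné and Guillou (2001) obtained rates on intervals growing with the sample. For complete data, Zhao and Lai (2022) showed that the nearest neighbor estimator is nearly minimax in the uniform norm for smooth densities, but inconsistent in that norm if the support has an unknown boundary. We know of no earlier necessary and sufficient condition for (1.1) when $\bar G$ is allowed to be small.

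A censoring-free variance suggests that small values of $\bar G$ should do little harm. We keep the assumption $\bar F(T)>0$, with $T=1$, and find how far the assumption $\bar G(T)>0$ can be relaxed. The obstruction is a window across which $\bar G$ falls steeply. Nearly all the neighbors then lie at its left edge, and the rest of the window is almost empty.

Section 2 bounds the error on all windows at once. In section 3 we obtain necessary and sufficient conditions for weak and strong consistency on expanding intervals. In section 4 we find the best rate attainable with any number of neighbors common to all points. Under heavy censoring it can be worse by a power of $n$ than the rate of $\hat f_n$, even when $G$ is a mixture of two uniform distributions.

## 2. A CLASSICAL ANALOGUE AND ITS ERROR ON WINDOWS

Fix $0<a<1/2<b$ and assume from now on that
$$a\le f\le b\ \text{ on }[0,1],\qquad \bar F(1)\ge a.\tag{2.1}$$
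The letters $c,C$ denote positive constants which may change from line to line. For $0<\gamma\le1$ put $T(\gamma)=\max\{t\le1:\bar G(t)\ge\gamma\}$.

Following the idea of Theorem 1 of Mielniczuk (1985), we compare $\hat F_n$ with an average of independent terms,
$$\tilde F_n(B)=\frac1n\sum_{i=1}^n\frac{\delta_i[Z_i\in B]}{\bar G(Z_i)},\qquad \nu_n=\tilde F_n-F .$$
On $\{\bar G>0\}$ the measure $\nu_n$ has mean zero. For a signed measure $\nu$ and an interval $B$, let $\|\nu\|_B$ be the supremum of $|\nu(J)|$ over all subintervals $J$ of $B$.

Since $K$ is a difference of bounded monotone functions, we can write
$$K(u)=\int[u\in J_s]\,\mu(ds)\tag{2.2}$$
with intervals $J_s\subset[-1,1]$ and a finite signed measure $\mu$. Hence, for $I=[x-r,x+r]$,
$$\Big|\frac1r\int K\Big(\frac{x-y}r\Big)d\nu(y)\Big|\le C\,\frac{\|\nu\|_I}{|I|}.\tag{2.3}$$

**Lemma 1.** *Let $B\subset[0,1]$ be an interval of length at most $\ell$ on which $\bar G\ge v>0$. Then*

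(i) $E\|\nu_n\|_B^2\le C\ell/(nv)$;

(ii) $P(\max_{n\le i\le2n}\|\nu_i\|_B>\varepsilon\ell)\le4\exp(-c\varepsilon^2nv\ell)$ *for* $0<\varepsilon\le1$;

(iii) $E\max_{n\le i\le 2n}\|\nu_i\|_B\le3b|B|$.

**Proof.** Put $\xi_i=\delta_i[Z_i\in B]/\bar G(Z_i)$, so that $\xi_i\le1/v$ and $E\xi_i^2\le b\ell/v$. Let $\sigma_i$ be independent random signs. We symmetrize and then apply Lévy's inequality conditionally on the data, ordered by the $Z_i$ (see van der Vaart and Wellner (1996)). For convex increasing $\varphi\ge0$ this gives
$$E\varphi(n\|\nu_n\|_B)\le2E\varphi\Big(4\Big|\sum_{i\le n}\sigma_i\xi_i\Big|\Big).$$
The choice $\varphi(y)=y^2$ proves (i).

The sequence $i\|\nu_i\|_B$ is a submartingale. Take $\varphi(y)=e^{sy}$ with $s\le v/4$, and use Doob's inequality together with $\cosh y\le1+y^2$ for $|y|\le1$. The probability in (ii) is then at most $4\exp(-sn\varepsilon\ell+32ns^2b\ell/v)$. Now put $s=\varepsilon v/(64b)$.

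Finally, (iii) follows from $\|\nu_i\|_B\le2\tilde F_{2n}(B)+F(B)$. ∎

Let $(\gamma_n)$ be given. Suppose that some observation exceeds $T(\gamma_n)$. By the formula for the K-M jumps (Efron (1967)), we have $d\hat F_n=r_n\,d\tilde F_n$ on $[0,T(\gamma_n)]$, where
$$r_n(t)=\frac{1-\hat F_n(t-)}{\bar F(t)}\cdot\frac{\bar H(t)}{\bar H_n(t-)}.$$
Let $\eta_n=\sup_{t\le T(\gamma_n)}|r_n(t)-1|$, and let $\eta_n=\infty$ if there is no such observation. For intervals $I\subset[0,T(\gamma_n)]$,
$$\|\hat F_n-F\|_I\le(1+\eta_n)\|\nu_n\|_I+b\eta_n|I|.\tag{2.4}$$

**Lemma 2.** *If $n\gamma_n\to\infty$, then $\eta_n=O_P((n\gamma_n)^{-1/2})$ uniformly in $f$ and $G$. If $f,G$ are fixed and $n\gamma_n/\log n\to\infty$, then $\eta_n\to0$ a.s.*

**Proof.** The ratio $\bar H_n(t)/\bar H(t)$ is a martingale in $t$, and $\bar H(T(\gamma_n))\ge a\gamma_n$. By the inequalities of Doob and Chernoff,
$$P\Big(\sup_{t\le T(\gamma_n)}|\bar H_n(t)/\bar H(t)-1|>\varepsilon\Big)\le2\exp(-\varepsilon^2an\gamma_n/3),\qquad 0<\varepsilon<1.$$
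Up to the largest observation, $(1-\hat F_n)/\bar F$ is a martingale with predictable variation
$$\int_0^t\frac{(1-\hat F_n(s-))^2}{\bar F^3(s)\,n\bar H_n(s-)}\,dF(s)$$
(Gill (1980)). Stop it at $T(\gamma_n)$, or earlier if $\bar H_n$ falls below $a\gamma_n/2$. The variation is then at most $2/(a^4n\gamma_n)$, and Doob's inequality proves the first assertion.

For the second, use the Borel-Cantelli lemma for $\bar H_n/\bar H$. For the other factor use the theorem of Stute and Wang (1993): if $F,G$ are continuous, then $\hat F_n\to F$ a.s., uniformly to the left of the largest observation. ∎

Fix $L\ge3$. For $0\le q\le1$, let $\mathcal G_q$ consist of the continuous $G$ with $|G(s)-G(t)|\le L|s-t|^q$ on $[0,1]$, and put
$$\alpha=1/(1+q).$$
Thus $q=0$ imposes no further restriction, while $q=1$ means a censoring density bounded by $L$ on $[0,1]$.

Let $\mathcal I_n$ be the family of closed intervals in $[0,T(\gamma_n)]$ containing at least $k=k(n)$ uncensored observations, and put
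$$\Omega_n=\sup_{I\in\mathcal I_n}\|\hat F_n-F\|_I/|I|.$$
By (2.3), whenever the window at $x$ lies in $[0,T(\gamma_n)]$,
$$\Big|f_n(x)-\int K(u)f(x-Ru)\,du\Big|\le C\Omega_n.\tag{2.5}$$

**Theorem 1.** *Let $k/\log n\to\infty$, $k/n\to0$ and $n\gamma_n\to\infty$.*

(i) *Uniformly in $f$ satisfying (2.1) and in $G\in\mathcal G_q$,*
$$\Omega_n=O_P\Big((\log n/k)^{1/2}+\big(n\gamma_n(k/n)^{\alpha}\big)^{-1/2}\Big).$$

(ii) *If $f,G$ are fixed and $\inf_n\gamma_nk(n)>0$, then $\Omega_n\to0$ in probability.*

**Proof.** By (2.4) and Lemma 2 we may replace $\hat F_n-F$ by $\nu_n$. Say that $I=[s,t]$ has *level* $j\ge1$ if $2^{-j}<\bar G(s)\le2^{1-j}$. Call it *flat* if $\bar G(t)\ge\bar G(s)/2$, and *steep* otherwise.

*Step 1: lengths.* Partition the line into consecutive cells of mass $k/(8n)$ under the measure $f\bar G\,dt$, the last cell possibly having less. Two adjacent cells contain $k$ or more uncensored observations with probability at most $(e/4)^k$. So, outside an event of probability $Cne^{-ck}$, every $I\in\mathcal I_n$ contains a cell of full mass. If $I$ has level $j$, it follows that
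$$|I|\ge\ell_j:=2^jk/(16bn).\tag{2.6}$$

*Step 2: flat intervals.* For each $j$ with $\ell_j\le1$, divide $[0,1]\cap\{\bar G\ge2^{-j-1}\}$ into cells of length $\ell_j$, the last possibly shorter. There are at most $Cn$ cells in all. By Lemma 1(ii), outside an event of probability $Cn\exp(-c\varepsilon^2k)$, each cell $B$ of the $j$th division satisfies $\|\nu_n\|_B\le\varepsilon\ell_j$.

A flat interval of level $j$ satisfying (2.6) is covered by at most $3|I|/\ell_j$ of these cells. Therefore $\|\nu_n\|_I\le3\varepsilon|I|$. We may take $\varepsilon=C(\log n/k)^{1/2}$.

*Step 3: steep intervals.* A steep interval of level $j$ contains the point $t_j=\min\{t:\bar G(t)=2^{-j}\}$, and its $G$-probability exceeds $2^{-j-1}$. Let $\Delta_j>0$ be the infimum of the lengths of subintervals of $[0,1]$ having such probability. Then $|I|\ge\lambda_j:=\max(\ell_j,\Delta_j)$.

If $2^{s-1}\lambda_j\le|I|<2^s\lambda_j$, then $I$ lies in
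$$B_{js}=[t_j-2^s\lambda_j,\ t_j+2^s\lambda_j]\cap[0,T(\gamma_n)].$$
So the squared supremum of $\|\nu_n\|_I/|I|$ over steep intervals is at most $\sum_{j,s\ge1}4\|\nu_n\|_{B_{js}}^2/(2^s\lambda_j)^2$. By Lemma 1(i), this sum has expectation at most
$$\frac C{n\gamma_n}\sum_j\frac1{\lambda_j}.\tag{2.7}$$

For $q=0$ use $\sum1/\ell_j\le Cn/k$. For $q>0$ we have $\Delta_j\ge c2^{-j/q}$, and splitting the sum at $2^j=(n/k)^{q\alpha}$ gives $\sum1/\lambda_j\le C(n/k)^\alpha$. This proves (i).

For fixed $G$, dominated convergence gives
$$\frac kn\sum_j\frac1{\lambda_j}=\sum_j\min\Big(16b\,2^{-j},\frac{k}{n\Delta_j}\Big)\to0.$$
Thus (2.7) is $o(1/(\gamma_nk))$, which proves (ii). ∎

## 3. UNIFORM CONSISTENCY ON EXPANDING INTERVALS

In this section $\gamma_n\downarrow0$, and $k(n)$ is a nondecreasing sequence of positive integers such that, for some $C_0$ and $0<\kappa<1$,
$$k(n)/\log n\to\infty,\qquad k(m)\le C_0(m/n)^\kappa k(n)\quad(m\ge n).\tag{3.1}$$
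Call $f$ *admissible* if it is continuous and positive on $[0,1]$ and $\bar F(1)>0$. Such an $f$ satisfies (2.1) for suitable $a,b$. Put
$$D_n=\sup\{|f_n(x)-f(x)|:\ \text{the window at }x\text{ lies in }[0,T(\gamma_n)]\}.$$
These points $x$ form an interval, because $x\pm R(x)$ are nondecreasing. We restrict the whole window since $G$ may put nearly all its remaining mass just after $T(\gamma_n)$.

**Theorem 2.** *Assume (3.1).*

(i) *$D_n\to0$ in probability for every admissible $f$ and every continuous $G$ if and only if*
$$\inf_n\gamma_nk(n)>0.\tag{3.2}$$

(ii) *$D_n\to0$ a.s. for every admissible $f$ and every continuous $G$ if and only if*
$$\inf_{m\ge n\ge1}\frac{\gamma_nk(m)}{\log\log(16m/n)}>0.\tag{3.3}$$

(iii) *$D_n\to0$ in probability for every admissible $f$ and every $G$ with a bounded density if and only if*
$$\gamma_n(nk(n))^{1/2}\to\infty.\tag{3.4}$$

*The same statements hold for $f_n^*$. In each counterexample $F$ is uniform on $[0,2]$. In (i) and (ii), $G$ can be taken infinitely differentiable on $[0,1)$.*

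**Proof of sufficiency.** Let $\tau=\lim T(\gamma_n)$, and divide $[0,\tau]$ into any fixed number of equal cells. Almost surely each cell eventually contains more than $k(n)+1$ uncensored observations, and so is not contained in a window. The windows in $D_n$ therefore shrink uniformly. By (2.5) and the continuity of $f$, it suffices to show that $\Omega_n\to0$. For (i) and (iii) this is Theorem 1.

Assume (3.3). It implies (3.2), so $n\gamma_n\ge cn^{1-\kappa}$ and $\eta_n\to0$ a.s. Fix $0<\varepsilon\le1$; the constants below may depend on it. The exceptional probabilities in Steps 1 and 2 of the preceding proof are summable in $n$, so only steep intervals remain.

Steep intervals of level less than any fixed $j_0$ have lengths bounded away from zero. They cause no difficulty, since $\|\nu_n\|_{[0,\tau]}\to0$ a.s. by the strong law and the monotonicity of $\tilde F_n$.

For the higher levels we use the blocks $2^{r-1}\le n\le2^r$. Put
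$$k_r=k(2^r),\qquad v_r=\gamma_{2^r},\qquad T_r=T(v_r),\qquad \ell_{jr}=c_12^{j-r}k_r,$$
where $c_1$ is so small that (2.6) gives $|I|\ge\ell_{jr}$ throughout the block. By (3.1),
$$\ell_{jr'}\le C_02^{-(1-\kappa)(r'-r)}\ell_{jr}\qquad(r'\ge r).\tag{3.5}$$
Only pairs $(j,r)$ with $t_j\le T_r$ matter. For such a pair and $s\ge1$, write $\ell=2^s\ell_{jr}$ and consider the intervals
$$B^-=[t_j-\ell,t_j]\cap[0,1],\qquad B^+=[t_j,t_j+\ell]\cap[0,T_r].$$
Let $p^\pm_{jrs}$ be the probability that $\|\nu_n\|_{B^\pm}>\varepsilon\ell$ for some $n$ in the block. We claim that, for all sufficiently large $j$,
$$\sum_{r,s}(p^-_{jrs}+p^+_{jrs})\le C2^{-j}.\tag{3.6}$$

On $B^-$ we have $\bar G\ge2^{-j}$, so Lemma 1(ii) gives $p^-_{jrs}\le4\exp(-c2^sk_r)$. Here $k_r/r\to\infty$, and also $k_r\ge c/v_r\ge c2^j$. These terms therefore sum to at most $C\exp(-c2^j)$.

For $B^+$ put $d_r=T_r-t_j$, which is nondecreasing in $r$. Let $\rho$ be the first $r$ with $d_r>2^{-j}\ell_{jr}$, and let $\rho=\infty$ if there is none. We distinguish three cases.

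(a) *$r<\rho$.* Lemma 1(iii) gives $p^+_{jrs}\le C2^{-s}d_r/\ell_{jr}$. By (3.5), for every $r'<\rho$,
$$\sum_{r\le r'}d_r/\ell_{jr}\le Cd_{r'}/\ell_{jr'}\le C2^{-j}.$$

(b) *$r\ge\rho$ and $\ell\le d_\rho$.* Now $\bar G\ge v_\rho$ on $B^+$. By (3.3), $v_\rho k_r\ge c\log(r-\rho+2)$. Hence Lemma 1(ii) gives
$$p^+_{jrs}\le4(r-\rho+2)^{-c2^{j+s}}.$$
For large $j$ these terms sum to at most $C\exp(-c2^j)$.

(c) *$r\ge\rho$ and $\ell>d_\rho$.* Then $2^s\ell_{jr}>2^{-j}\ell_{j\rho}$. By (3.5), for each $s$ there are at most $C(j+s)$ such $r$. Since $\bar G\ge v_r$ on $B^+$ and $v_rk_r\ge c$, each of them contributes at most $4\exp(-c2^{j+s})$.

This proves (3.6). By the Borel-Cantelli lemma, a.s. for all large $n$, every steep $I\in\mathcal I_n$ of level at least $j_0$ satisfies $\|\nu_n\|_I\le4\varepsilon|I|$. Hence $\Omega_n\to0$ a.s.

For $f_n^*$, note that $n_1/n\to P(\delta_1=1)>0$. So $ck(n)\le k(n_1)\le k(n)$ eventually a.s., and the same proof applies with $\lceil ck(n)\rceil$ in the definition of $\mathcal I_n$. ∎

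**Proof of necessity.** Let $f=1/2$ on $[0,2]$ and $M=16\sup K$, so that $M\ge8$. Say that the sample of size $n$ has a *gap* $(z,w)$ if

- $[z-w,z]$ contains at least $k(n)$ uncensored observations and has K-M mass at most $4w$;
- $(z,z+3Mw]$ contains no uncensored observation, and some observation lies beyond it.

In that case take $x=z+Mw$. With any number of neighbors between $1$ and $k(n)$ we have $Mw\le R\le(M+1)w$. The window lies in $[z-w,z+3Mw]$, and the estimate is at most $4\sup K/M=1/4$. Thus both $f_n$ and $f_n^*$ err by at least $1/4$.

We construct $G$ in stages, producing gaps at the points $z_j=1-2^{-j}$. Near $z_j$, the function $\bar G$ descends from a constant value $A_j$ to a constant value $A_{j+1}\le A_j/2$, starting with $A_1=1$. The law of the data up to time $t$ depends on $G$ only through its restriction to $[0,t]$, so later stages do not affect earlier ones.

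At stage $j$ write $z=z_j$, $A=A_j$ and $v=A_{j+1}$. We shall choose an arbitrarily large $n$ and a value $v\ge\gamma_n$, with $v\to0$ and $nv\to\infty$ along the available choices. The widths $w$ will tend to zero. Consequently the windows used lie in $[0,T(\gamma_i)]$ for all $i\ge n$, and with probability tending to one some of the first $n$ observations lie beyond them.

*Parts (i) and (ii).* Here $\bar G=A$ just to the left of $z$. Put $w_i=4k(i)/(iA)$. For large $i$, the expected number of uncensored observations in $[z-w_i,z]$ in a sample of size $i$ is $2k(i)$. Almost surely, for all large $i$, their number is between $k(i)$ and $4k(i)$ by Chernoff's bound, and their K-M jumps are at most $2/(iA)$ by Lemma 2. So the first requirement for a gap $(z,w_i)$ holds for all $i\ge n$, with probability tending to one as $n\to\infty$.

After choosing $m\ge n$, let $\bar G$ descend smoothly from $A$ to $v$ on $[z,z+m^{-2}]$. With probability at least $1-1/m$, none of the first $m$ observations is uncensored in this interval. A single observation is uncensored in $V_i=(z+m^{-2},z+3Mw_i]$ with probability at most
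$$p_i=6Mvk(i)/(iA).$$

If (3.2) fails, take $m=n$ along a sequence with $\gamma_nk(n)\to0$, and put $v=\max\{\gamma_n,(nk(n))^{-1/2}\}$. Then $np_n\to0$. At each stage we can therefore choose $n\ge j$ with $P(D_n\ge1/4)\ge1/2$. This excludes both weak and strong consistency.

Suppose that (3.2) holds and (3.3) fails. Take pairs $n\le m$ along which the ratio in (3.3) tends to zero. Then $m/n\to\infty$ by (3.2), and $n\to\infty$ by (3.1). Put $v=\gamma_n$ and $Q=\lfloor\log(m/n)\rfloor$. Then $ip_i=o(\log Q)$ uniformly in $n\le i\le m$. Consider the sample sizes
$$i_u=nQ^{2u}\le m,\qquad 0\le u\le U=\lfloor Q/(2\log Q)\rfloor.$$
For $1\le u\le U$, let $E_u$ be the event that no observation with index in $(i_{u-1},i_u]$ is uncensored in $V_{i_u}$. These events are independent, and eventually
$$P(E_u)\ge\exp(-2i_up_{i_u})\ge Q^{-1/2}.$$
So at least one of them occurs with probability tending to one. The probability that, for some $u$, one of the first $i_{u-1}$ observations is uncensored in $V_{i_u}$ is $o(UQ^{-2}\log Q)=o(1)$.

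At each stage we can therefore arrange that $P(D_i\ge1/4\text{ for some }i\ge j)\ge1/2$. This excludes strong consistency.

*Part (iii).* Suppose that $\gamma_n(nk(n))^{1/2}\le B$ for infinitely many $n$. For such $n$ put
$$v=B(nk(n))^{-1/2},\qquad w=2(k(n)/n)^{1/2}.$$
Let $\bar G$ descend with slope $-4$, reaching $v$ at $z$. Since $A_j\le2^{1-j}$, the descent occupies at most the second half of $[z_{j-1},z_j]$. The resulting $G$ has a density bounded by $4$.

The expected number of uncensored observations in $[z-w,z]$ is at least $nw^2=4k(n)$. With probability tending to one there are at least $k(n)$ of them and, by Lemma 2, $r_n\le2$ on $[0,z]$.

The probability that $(z,z+3Mw]$ contains no uncensored observation tends to $p=e^{-3MB}$. Given this event, $\tilde F_n([z-w,z])$ has mean at most $w$ for large $n$, so it is at most $2w$ with conditional probability at least $1/2$. Hence a gap occurs with probability at least $p/3$ for large $n$. This bound does not depend on $j$. ∎

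On a fixed interval with $\bar G>0$, the condition $k(n)/\log n\to\infty$ gives weak and strong consistency alike. On expanding intervals the two can differ.

**Corollary 1.** *In Theorem 2 (i) and (ii):*

(i) *if $k(n)\asymp n^\theta$ with $0<\theta<1$, both conditions are equivalent to $\liminf n^\theta\gamma_n>0$;*

(ii) *if $k(n)\asymp(\log n)^\theta$ with $\theta>1$, the weak condition is $\liminf\gamma_n(\log n)^\theta>0$, and the strong condition is $\liminf\gamma_n(\log n)^\theta/\log\log n>0$.*

**Proof.** For (i) use $(m/n)^\theta\ge c\log\log(16m/n)$. In (ii), take $m=n^2$ for necessity. For sufficiency, note that $(\log m)^\theta/\log\log m$ is eventually increasing. ∎

## 4. THE BEST NUMBER OF NEIGHBORS

Theorem 2 asks for many neighbors. Where few observations escape censoring, many neighbors mean a wide window and a large bias. We now show that under sufficiently heavy censoring no choice of $k$ meets both demands.

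Let $K$ be even and $0<\beta\le2$. Let $\mathcal F_\beta$ consist of the densities satisfying (2.1) which are Hölder of order $\beta$ on $[0,1]$, with a fixed constant. For $\beta>1$ this means that $f'$ is Hölder of order $\beta-1$. Put
$$\mathcal P_n=\{(f,G):f\in\mathcal F_\beta,\ G\in\mathcal G_q,\ \bar G(1)\ge\gamma_n\},$$
and write $\|\cdot\|_\infty$ for the supremum norm on $[1/4,3/4]$. Finally, let
$$N=n\gamma_n,\qquad h_1=\Big(\frac{\log N}N\Big)^{1/(2\beta+1)},\qquad h_2=(n\gamma_n^{1+\alpha})^{-1/(2\beta+\alpha)}.$$

The next lemma is the usual minimax result with $N$ in place of $n$ (cf. Tsybakov (2009)). It serves as the benchmark.

**Lemma 3.** *Let $N\to\infty$. With bandwidth $h_1$ we have $\|\hat f_n-f\|_\infty=O_P(h_1^\beta)$ uniformly on $\mathcal P_n$. For large $n$, every estimator has error at least $ch_1^\beta$ with probability at least $1/2$ under some member of $\mathcal P_n$.*

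**Proof.** Apply Lemma 1(ii) to cells of length $h_1$, with $v=\gamma_n$ and $\varepsilon=Ch_1^\beta$ for a large $C$. Together with (2.3), (2.4), Lemma 2 and the bias bound $Ch_1^\beta$, this gives the first assertion.

For the second, define
$$\bar G(t)=\gamma_n+(1-\gamma_n)(1-3t)_+^{q}\quad(0\le t\le1),\qquad \bar G(t)=\gamma_n(2-t)\quad(1\le t\le2),\tag{4.1}$$
with the exponent replaced by $1/\log n$ if $q=0$. Then $G\in\mathcal G_q$. Let $f_0=1/2$ on $[0,1]\cup[2,3]$. Choose a smooth $\psi$ supported in $[-1,1]$, with $\int\psi=0$ and $\psi(0)>0$. Scale it so that
$$f_{z,w}=f_0+w^\beta\psi((\cdot-z)/w)\in\mathcal F_\beta$$
for all small $w$ and all $z\in[1/2,3/4]$.

Take $w=\theta h_1$ and $J\asymp1/w$ such perturbations with disjoint supports in $[1/2,3/4]$. There is no censoring on these supports, and $\bar F$ is unchanged outside them. The Kullback divergence of each sample law from that under $f_0$ is therefore
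$$N\int f_{z,w}\log(f_{z,w}/f_0)\le C\theta^{2\beta+1}\log N.$$
For small $\theta$ this is at most $\frac14\log J$. The alternatives are at mutual distances at least $\psi(0)w^\beta$, and Fano's inequality completes the proof. ∎

**Theorem 3.** *Let $n\gamma_n^{1+\alpha}\to\infty$ and $h=\max(h_1,h_2)$.*

(i) *With $k=\lceil Nh\rceil$ we have $\|f_n-f\|_\infty=O_P(h^\beta)$ uniformly on $\mathcal P_n$.*

(ii) *There is $c>0$ such that, whenever the number of neighbors in (1.1) is a statistic not depending on $x$,*
$$\liminf_n\ \sup_{\mathcal P_n}P(\|f_n-f\|_\infty\ge ch^\beta)\ge1/2 .$$

Part (ii) covers $f_n^*$ and any global choice of $k$ by cross-validation. The statistic may even depend on $G$.

**Proof of (i).** Eventually $N\ge n^{1/3}$, so $\log N\asymp\log n$ and $k/\log n\to\infty$. Divide $[0,1]$ into cells of length $4h/a$, ignoring a shorter last one. By Chernoff's bound, with probability tending to one each cell contains at least $k$ uncensored observations. Then $R\le4h/a$ on $[1/4,3/4]$, and the integral in (2.5) is within $Ch^\beta$ of $f(x)$. Moreover,
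$$\log n/k\le Ch^{2\beta},\qquad N(k/n)^\alpha\ge n\gamma_n^{1+\alpha}h^\alpha\ge h^{-2\beta}.$$
The assertion follows from Theorem 1(i). ∎

**Proof of (ii).** By Lemma 3 we need only consider those $n$ for which $h=h_2>h_1$. Take $G$ from (4.1) and $f=f_{1/2,w}$, where $w=\theta h$ and $\theta\le1/2$ is a small constant. All uncensored observations then lie in $[0,1]$. We show that, with probability at least $0.8-o(1)$, the error is at least $ch^\beta$ *for every $k$ simultaneously*.

Put $d=(\gamma_nh)^\alpha$. From $n\gamma_n^{1+\alpha}h^{2\beta+\alpha}=1$ and $h>h_1$ we obtain
$$Nd=h^{-2\beta}\to\infty,\qquad d\le n^{-1/10},\qquad Nh^{2\beta+1}\to\infty.\tag{4.2}$$
In particular $\eta_n=o_P(h^\beta)$. Let $r_0=Md$, where $M$ is now a large constant to be chosen. We consider three ranges of $k$.

*Large $k$: $k>Nh$.* We may assume $k\le n_1$, since otherwise $f_n=0$. The expected number of uncensored observations within $h/2$ of $x=1/2$ is $Nh/2$. With probability tending to one, therefore, $h/2\le R(1/2)\le1/2$ for all these $k$. For every $r\in[h/2,1/2]$ and sufficiently small $\theta$,
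$$\int K(u)f(\tfrac12-ru)\,du\le\tfrac12+2\theta w^\beta\sup K\int|\psi|\ \le\ f(\tfrac12)-\tfrac12\psi(0)w^\beta.$$
Summing Lemma 1(i) over dyadic radii gives
$$\sup_{h/2\le r\le1/2}r^{-1}\|\nu_n\|_{[1/2-r,\,1/2+r]}=O_P((Nh)^{-1/2})=o_P(h^\beta).$$
By (2.3) and (2.4), with probability tending to one the error at $1/2$ is at least $ch^\beta$ for all these $k$.

*Intermediate $k$: $2Nr_0<k\le Nh$.* Let $x_0=1/3+r_0$. The expected number of uncensored observations within $r_0$ of $x_0$ is $Nr_0$. On $[1/3-12d,\,1/3-d]$ we have $\bar G\ge d^q/e$; for $q=0$ this uses $d\ge1/n$. The expected number in that interval is therefore at least $2nd^{1+q}=2Nh$. With probability tending to one it follows that, for all these $k$,
$$r_0\le R(x_0)\le r_0+12d.$$
On these windows $f=1/2$. Put
$$S(r)=\int K\Big(\frac{x_0-y}r\Big)d\nu_n(y).$$

The variable $S(r_0)$ is a sum of independent centered terms bounded by $C/N$, and its variance is $(1+o(1))\,r_0\int K^2/(2N)$. By (4.2) it is asymptotically normal. So for large $n$,
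$$P\big(|S(r_0)|\ge c_2(Md/N)^{1/2}\big)\ge0.9,$$
where $c_2$ does not depend on $M$.

As $r$ runs through $[r_0,r_0+12d]$, each endpoint of the interval $x_0-rJ_s$ arising from (2.2) stays in a fixed interval of length at most $12d$. Lemma 1(i) gives
$$E\sup_{r_0\le r\le r_0+12d}|S(r)-S(r_0)|\le C(d/N)^{1/2},$$
where $C$ does not depend on $M$ either. Fix $M$ sufficiently large. By Markov's inequality, with probability at least $0.8$,
$$\inf_{r_0\le r\le r_0+12d}|S(r)|/r\ \ge\ c(Nd)^{-1/2}=ch^\beta.$$
Since $|f_n(x_0)-1/2|\ge(1-\eta_n)|S(R)|/R-\eta_n/2$, this settles the intermediate range.

*Small $k$: $k\le2Nr_0$.* On $\Lambda=[0.6,0.7]$ there is no censoring and $f=1/2$. Condition on the observations outside $\Lambda$, and let $N'$ be the number inside. With probability tending to one, $N'\ge N/40$. The observations inside are independent and uniform on $\Lambda$. Their K-M jumps have a common value $\omega$, fixed by the conditioning.

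Replace them for the moment by a Poisson process of intensity $10N'$ on the line, giving each point the weight $\omega$. At a fixed $x$ the estimate equals $\omega V/R$, where $V$ is the sum of the kernel values. Here $V$ is independent of $R$, and $20N'R$ has the gamma distribution with shape $k$. The density of $\log R$ is bounded by $\sqrt k$, so
$$P(|\omega V/R-1/2|\le\varepsilon)\le C\varepsilon\sqrt k\qquad(\varepsilon\le1/4).$$
Since $k\le2Mh^{-2\beta}$, this is at most $1/4$ for $\varepsilon=ch^\beta$ with $c$ small. Markov's inequality also gives $P(R\ge16r_0)\le1/4$.

By (4.2), $\Lambda$ contains $J\ge cn^{1/10}$ disjoint cells of length $32r_0$. For each cell, consider the event that at its center $R<16r_0$ and the error exceeds $\varepsilon$. This event depends only on the points in the cell and has probability at least $1/2$. The probability that none of these events occurs is thus at most $2^{-J}$.

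Conditioning the Poisson process to have $N'$ points in $\Lambda$ restores the original law there, and multiplies probabilities by at most $e\sqrt n$. Summing over $k\le n$ leaves an exceptional probability of at most $en^{3/2}2^{-J}\to0$. The three ranges together prove (ii). ∎

**Corollary 2.** *There is a number of neighbors, possibly data-dependent but not depending on $x$, for which $\|f_n-f\|_\infty\to0$ in probability uniformly on $\mathcal P_n$, if and only if*
$$n^{(1+q)/(2+q)}\gamma_n\to\infty.$$

**Proof.** The condition is equivalent to $n\gamma_n^{1+\alpha}\to\infty$, so sufficiency is Theorem 3(i).

Conversely, uniform consistency provides $\varepsilon_n\to0$ such that $\sup_{\mathcal P_n}P(\|f_n-f\|_\infty>\varepsilon_n)\to0$. Choose $\gamma_n'\le1$ with $n(\gamma_n')^{1+\alpha}\to\infty$ so slowly that the corresponding $h_2^\beta/\varepsilon_n$ tends to infinity. If $n\gamma_n^{1+\alpha}$ were bounded along a subsequence, then along it $\mathcal P_n$ would eventually contain the class defined by $\gamma_n'$. This contradicts Theorem 3(ii). ∎

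**Remark.** Theorem 3 and Lemma 3 also show when the best $k$ attains the minimax rate $h_1^\beta$. For $q=0$ this happens if and only if $\liminf\gamma_n\log n>0$. For $q=1$ and $\gamma_n=n^{-\theta}$, $0<\theta<1$, it happens if and only if $\theta\le1/(2\beta+2)$. In the latter case (4.1) is a mixture of the uniform distributions on $[0,1/3]$ and $[1,2]$, as in a study where a small fraction of the subjects is followed much longer than the rest.
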